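# Instance-Optimal Learning from Delayed Outcomes via Arbitrary Proxies

Claude

*Autonomous unpublished manuscript*

## Abstract

A quickly observed proxy can reduce the regret of forecasting a delayed outcome from order $ND$ to order $N+D$, where $N$ is the number of items and $D$ is the delay. Mann et al. (2019) proved this when the outcome depends on the item only through the proxy, an assumption that their own data violate. We determine what is achievable with no assumption relating proxies to outcomes. For every catalogue of items, the price of delay per item is an explicit sum of conditional mutual informations. One forecaster attains this price on all catalogues, with leading constant one. For $K$ proxy symbols, it comes within $\tilde O(N+D^{(K+1)/2})$ of the best forecaster that knows the catalogue up to relabeling, and the exponent $(K+1)/2$ is optimal. We also determine, up to logarithmic factors and for all $N$, $D$ and horizons, the cost of matching the Bayes forecaster on every individual schedule.

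## 1 Introduction

A recommender system may show a new item many times before it sees any long-term outcome. Mann et al. (2019) proposed to bridge this gap with a factored forecaster, which predicts a proxy from the item and the outcome from the proxy. Their theorem requires the outcome to be independent of the item given the proxy. This failed on both of their datasets, so they added a residual correction, for which they gave no guarantee. This leaves open how much an arbitrary proxy is worth, and whether a forecaster can extract that value without being told how.

**Motivating Example:** Suppose that a buyer of book $x$ opens it immediately with probability $\theta_x$ and, independently, finishes it with probability $\frac14+|\theta_x-\frac12|$. Let the $\theta_x$ be evenly spread over $(0,1)$. Opening and finishing are then independent, both for each book and in the pooled data. For predicting the outcome of the same purchase, the proxy is pure noise. Nevertheless, the first proxies of a book locate $\theta_x$, and older books show what $\theta_x$ implies. Our forecaster discovers this and has regret $\tilde O(N+D^{3/2})$. For large $N$, any forecaster that ignores the proxies can be made to suffer order $ND$.

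**The Problem:** We keep the protocol of Mann et al., but give each item an arbitrary joint distribution of proxy and outcome. An adversary schedules the items. The benchmark is the best forecaster designed for this particular catalogue, which knows all the item distributions but not which item has which.

**Proposed Solution:** We predict the outcome from the *histogram* of the item's past proxies, and learn this map across items. The relation between proxy and outcome distributions may be discontinuous, or may not be a function at all. Sampling noise still makes every Bayes rule locally close to a low-degree polynomial of the histogram, so these rules can be learned online.

**Contribution:** There are three main results.

1. We identify the price of delay for every catalogue and give one forecaster that attains it (Theorems 1 and 2(a)).
2. We show that not knowing how to use the proxy costs an additive $\tilde\Theta(D\min\{N,D^{(K-1)/2}\})$, besides the usual $N\ln T$ term (Theorem 2(b)).
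3. We find the minimax cost of competing with the Bayes forecaster schedule by schedule (Theorem 3). The proof uses a new aggregation rule for log loss, under which an item with $m$ revealed outcomes has effective delay $D/m$.

## 2 Formal Problem Description & Approach

Let $\mathcal X,\mathcal Z,\mathcal Y$ be finite sets of items, proxies and outcomes, with $|\mathcal X|=N$, $|\mathcal Z|=K\ge1$ and $|\mathcal Y|\ge2$. The delay $D$ and horizon $T$ are known, and $0\le D<T$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors $C\ln^C(2NT)$, where $C$ depends only on $K$ and $|\mathcal Y|$.

A *catalogue* $P=(P_x)_{x\in\mathcal X}$ is any family of distributions on $\mathcal Z\times\mathcal Y$. We write $h_x$ and $p_x$ for the proxy and outcome marginals of $P_x$. Each item has its own independent sequence of i.i.d. pairs from $P_x$, and its $i$th appearance produces its $i$th pair.

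In round $t$, the adversary chooses an item $x_t$ and the forecaster announces a distribution $\hat p_t$ on $\mathcal Y$. The proxy $z_t$ is revealed at the end of round $t$, and the outcome $y_t$ at the end of round $t+D$. The adversary's strategy, called the *schedule*, may depend on $P$ and on all earlier pairs. The regret of a forecaster $A$ is
$$R_T(A)=\mathbb E\sum_{t=1}^T\ln\frac{p_{x_t}(y_t)}{\hat p_t(y_t)}=\mathbb E\sum_{t=1}^T \mathrm{KL}(p_{x_t}\|\hat p_t).$$
The benchmark is
$$R_T^*(P)=\inf_A\ \sup_{\text{relabelings of }P}\ \sup_{\text{schedules}}R_T(A),$$
where a relabeling permutes the item names. The forecaster in this infimum can be tailored to $P$.

Let $X$ be a uniformly random item. Given $X$, let $(Z_i,Y_i)_{i\ge0}$ be i.i.d. from $P_X$. Define the *price of delay* by
$$V_D(P)=\sum_{s=0}^{D} I(X;Y_0\mid Z_1,\dots,Z_s),$$
and put
$$W=(D+1)\min\{N,\ (D+1)^{(K-1)/2}\}.$$

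**Proposed Approach:** Algorithm 1 sends the first $D+1$ appearances of every item to a shared module, Local(1), which is described in Section 3. Later appearances use the item's own outcomes.

> **Algorithm 1: Cold-Start Forecaster (CF).** In round $t$, let $s$ be the number of earlier appearances of $x_t$.
>
> 1. If $s\le D$, give the counts of its $s$ proxies to Local(1) and use the resulting prediction.
> 2. If $s>D$, use the Laplace (add-one) estimator on its first $s-D$ outcomes, all of which have been revealed.

**Theorem 1.** *For every catalogue and every schedule,*
$$R_T(\mathrm{CF})\le N\,V_D(P)+(|\mathcal Y|-1)N\ln T+\tilde O(W).$$

**Theorem 2.** *Let $T\ge N(D+1)$.*

*(a) Every catalogue satisfies $R_T^*(P)\ge N\,V_D(P)-\tilde O(W)$. Hence, on every catalogue and schedule,*
$$R_T(\mathrm{CF})\le R_T^*(P)+(|\mathcal Y|-1)N\ln T+\tilde O(W).$$

*(b) For every forecaster $A$, there are a catalogue $P$ and a fixed schedule on which $R_T(A)\ge R_T^*(P)+\tilde\Omega(W)$.*

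Each term of Theorem 1 is therefore necessary. The first is paid even when the catalogue is known up to relabeling. The third is the cost of learning how to use the proxy, and apart from logarithms it stops growing with $N$. The second is the classical cost of estimating $N$ distributions. As $T\to\infty$, at least half of it is unavoidable (Rissanen, 1984), while $R_T^*(P)$ stays bounded.

These results measure the benchmark on its worst schedule. To compete on every schedule, take a prior $\mu$ over distributions on $\mathcal Z\times\mathcal Y$. Let $\mathrm{Bayes}_\mu$ predict the posterior mean of the outcome distribution, given all revealed proxies and outcomes of the current item. If items are drawn i.i.d. from $\mu$ and the schedule is fixed, no forecaster does better in any round. Let $\mu_P$ be the empirical distribution of the $P_x$, and define
$$\Gamma=\max_{m\in\{1,\dots,T\}}\Big(1+\frac Dm\Big)\min\Big\{N,\ \frac{T}{D+m},\ (D+m)^{\frac{K-1}2}\,m^{\frac{K(|\mathcal Y|-1)}2}\Big\}.$$

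**Theorem 3.** *(a) On every schedule, the multiscale forecaster MF of Section 3 satisfies*
$$R_T(\mathrm{MF})\le R_T(\mathrm{Bayes}_\mu)+\tilde O(\Gamma).$$
*This holds for every fixed catalogue with $\mu=\mu_P$, and also for items drawn i.i.d. from any $\mu$.*

*(b) For every forecaster $A$, there are a prior $\mu$ and a fixed schedule such that, for items drawn i.i.d. from $\mu$,*
$$R_T(A)\ge R_T(\mathrm{Bayes}_\mu)+\tilde\Omega(\Gamma).$$

For $K\ge2$, $D\ge1$ and $T\ge2ND$, the rate has three phases. Put $N_1=D^{(K-1)/2}$ and $N_2=D^{(K|\mathcal Y|-1)/2}$. Then
$$\Gamma\asymp\begin{cases}ND,&N\le N_1,\\[2pt] ND\,(N_1/N)^{2/(K(|\mathcal Y|-1))},&N_1\le N\le N_2,\\[2pt] N,&N\ge N_2.\end{cases}$$
In the middle phase, the hard schedule first shows each item a limited number of times, waits for those outcomes, and only then makes the item popular. All three theorems are proved in the appendices.

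## 3 Forecaster Architectures

We use the constants
$$Q=2|\mathcal Y|NT,\qquad L=\lceil(2K|\mathcal Y|+12)\ln Q\rceil,$$
and the squared Hellinger distance $\mathsf H^2(a,b)=\sum_y(\sqrt{a(y)}-\sqrt{b(y)})^2$.

**Count vectors:** Number the proxy symbols $1,\dots,K$. For $j<K$, let $a_j$ count an item's proxies equal to $j$, let $b_j$ count those greater than $j$, and let $\theta_j=\Pr(z=j\mid z\ge j)$. Undefined conditional probabilities are set to zero. The probability of the observed sequence is
$$\ell_\theta(c)=\prod_{j=1}^J\theta_j^{a_j}(1-\theta_j)^{b_j},\qquad c=(a_j,b_j)_{j\le J},\tag{1}$$
with $J=K-1$ and $0^0=1$. We call $c$ the *proxy counts*.

The *full counts* append, for each $z$, the analogous $|\mathcal Y|-1$ pairs for the revealed outcomes whose proxy was $z$. Then (1) holds with $J=K|\mathcal Y|-1$. In either case, the Bayes rule is
$$\phi_\mu(y\mid c)=\frac{\int p(y)\,\ell_\theta(c)\,d\mu}{\int\ell_\theta(c)\,d\mu},$$
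where $\theta$ and $p$ are the parameter and outcome marginal of the distribution being integrated over.

**The module Local($m$):** Lemma 2 below partitions count vectors into cells and gives each cell a finite set $F$ of prediction rules. The module runs separately in each cell, on rounds whose item has at least $m-1$ revealed outcomes. It has two steps.

*Projection.* Let $\bar p_t$ be the empirical distribution of the item's first $m-1$ outcomes, taken to be uniform if $m=1$. Let $B_t=\{p:\mathsf H^2(p,\bar p_t)\le2L/m\}$. Given the current counts $c_t$, each rule $f\in F$ produces the advice
$$e_t^f=(1-Q^{-3})\operatorname*{arg\,min}_{p\in B_t}\mathrm{KL}\big(p\,\|\,f(\cdot\mid c_t)\big)+Q^{-3}\,\mathrm{Uniform}.$$

*Aggregation.* Cut time into consecutive blocks $I_1,I_2,\dots$ of $m$ rounds, and put $q=1+\lceil D/m\rceil$. Let $S_i(f)$ be the sum of $\ln e_t^f(y_t)$ over the rounds of $I_i$ sent to this cell, with $S_i=0$ for $i\le0$. During $I_i$, use the weights
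$$w_i(f)\propto\exp\Big(\eta\sum_{k\ge1}S_{i-kq}(f)\Big),\qquad \eta=\frac{\eta_0}{L^3+L\ln|F|},$$
where $\eta_0$ is a small absolute constant. Since $(q-1)m\ge D$, these weights use only revealed outcomes. With $f,f'$ independent draws from $w_i$, predict
$$\hat p_t=\mathbb E_{f,f'}\,\mathrm{mid}(e_t^f,e_t^{f'}),\qquad \mathrm{mid}(a,b)=\frac{a+b}4+\frac{\sqrt{ab}}{2\sum_y\sqrt{a(y)b(y)}}.$$
The arithmetic part of this mean pays for the noise in a block, and the geometric part helps pay for its drift.

**Multiscale forecaster (MF):** Keep one module Local($m$) for each power of two $m\le T$. If the current item has $j$ revealed outcomes, give its full counts to the module with $m\le j+1<2m$.

**Combining forecasters:** Run a uniform Bayesian mixture of CF, MF and the factored forecaster of Mann et al., separately on each residue class of $t$ modulo $D+1$. On every sequence, this loses at most $(D+1)\ln3$ to the best of the three. A single forecaster thus has all of their guarantees.

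## 4 Examples & Consequences

**Proposition 1.** *For every catalogue:*

*(a) $V_D(P)\le(K-1)\ln(D+2)+(D+1)\,I(X;Y_0\mid Z_0)$.*

*(b) $V_D(P)/(D+1)\to I(X;Y_0\mid h_X)$ as $D\to\infty$.*

*(c) If $\mathrm{KL}(p_x\|p_{x'})\le\lambda\|h_x-h_{x'}\|_2^{2\alpha}$ for all $x,x'$, with $0<\alpha\le1$, then $V_D(P)\le\ln|\mathcal Y|+4\lambda\sum_{s=1}^Ds^{-\alpha}$.*

*Proof.* (a) By the chain rule, the $s$th term of $V_D$ is at most $I(X;Z_0\mid Z_{1:s})+I(X;Y_0\mid Z_{0:s})$. The first terms sum to $I(X;Z_{1:D+1})$. This is at most $(K-1)\ln(D+2)$, because the histogram is sufficient. Each second term is at most $I(X;Y_0\mid Z_0)$.

(b) The infinite proxy sequence determines $h_X$ and is independent of $Y_0$ given $h_X$. Hence $H(Y_0\mid Z_{1:s})\to H(Y_0\mid h_X)$.

(c) The $s$th term is the least expected KL error of a prediction from $s$ proxies. Predict $p_{\hat x}$, where $h_{\hat x}$ is nearest to the empirical proxy distribution. Then $\mathbb E\|h_{\hat x}-h_X\|_2^2\le4/s$, and Jensen's inequality gives the claim. ∎

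Part (a) gives the kind of guarantee that a residual correction aims for. A violation of factorization is charged for $D+1$ appearances per item, however long the horizon is.

Part (b) shows that factorization is much stronger than necessary. The price of delay is $o(D)$ exactly when items with the same proxy *distribution* have the same outcome distribution. In fact, $V_D$ does not depend on how the proxy and outcome of one purchase are coupled.

In the motivating example, take $\theta_x=x/(N+1)$. Part (c) gives $V_D=O(\ln(D+2))$, so CF has regret $\tilde O(N+D^{3/2})$. For a forecaster that ignores proxies, Theorem 2(a) with $K=1$ gives worst-case regret at least $N(D+1)I(X;Y_0)-\tilde O(D+1)$. Here $I(X;Y_0)$ is bounded away from zero for $N\ge3$.

## 5 Related Work

The protocol and the goal of additive regret come from Mann et al. (2019). Vernade et al. (2020) and Esposito et al. (2023) study bandit versions, in which the outcome still depends on the action only through the intermediate state.

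The closest work on imperfect proxies is Zhang et al. (2026). They bound the Bayesian regret of Thompson sampling using a mutual information, the value of progressive feedback, which is related in spirit to $V_D$. Their analysis assumes i.i.d. items and a known Gaussian prior. Our catalogue is arbitrary and unknown, and the bounds are matched from below.

The distinction between surrogacy for individuals (Prentice, 1989) and surrogacy across trials (Buyse et al., 2000) is classical, and items play the role of trials here. Tripuraneni et al. (2024) learn linear proxy metrics from past experiments and observe that the best metric depends on the sample size.

Our benchmark comes from compound decision theory (Robbins, 1951). For comparisons with oracles that know the parameters up to permutation, see Greenshtein and Ritov (2009), Orlitsky and Suresh (2015), Polyanskiy and Wu (2021), and Liang and Han (2025). Those problems have neither delay nor an adversarial schedule.

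Several of our tools are borrowed. Interleaving copies of a learner is due to Weinberger and Ordentlich (2002); see also Joulani et al. (2013). Batching is a standard way to absorb latency in stochastic optimization (Dekel et al., 2012). Polynomial approximation is a standard way to bound the entropy of mixtures (Ghosal and van der Vaart, 2001). Appendix D uses the comparison of sampling with and without replacement due to Hoeffding (1963), through a coupling also used by Ben-Hamou et al. (2018).

## 6 Discussion

Additive scaling in $N$ and $D$ survives the removal of the factorization assumption, once regret is measured against the best possible use of the proxy. A structural assumption is still valuable for learning that use quickly: factorization reduces the one-time cost from $D^{(K+1)/2}$ to order $D$.

The results concern small alphabets and items whose distributions do not change over time. The hidden powers of logarithms grow with $K|\mathcal Y|$, and the forecasters enumerate quasi-polynomially many rules per round. Sharp logarithmic factors and a practical implementation remain open.

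## A Analysis of the Aggregation Step

Write $p_t=p_{x_t}$. Let $\mathcal G_t$ be generated by the catalogue, all earlier rounds including their unrevealed outcomes, and $x_t$. Given $\mathcal G_t$, the outcome $y_t$ has distribution $p_t$.

Fix one cell of Local($m$), and call a round *active* if it is sent to this cell. The advice is $\mathcal G_t$-measurable and has entries at least $e^{-L}$. Call an active round *good* if
$$\mathsf H^2(p_t,e_t^f)\le\tau:=16L/m\quad\text{for all }f\in F.$$

**Lemma 1.** *Suppose that $|F|\ge2$ and that, with probability at least $1-1/T$, every active round is good. Then for each fixed $f^*\in F$,*
$$\mathbb E\sum_{t\text{ active}}\big[\mathrm{KL}(p_t\|\hat p_t)-\mathrm{KL}(p_t\|e_t^{f^*})\big]=O\Big(\Big(1+\frac Dm\Big)(L^3+L\ln|F|)\ln|F|\Big).$$
*Moreover, $\mathrm{KL}(p_t\|\hat p_t)$ is at most $L$ in active rounds and at most $64L^2/m$ in good rounds.*

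*Proof.* **Elementary inequalities.** For numbers $e^{-L}\le b\le a\le1$, the bound $1-e^{-x/2}\ge x/(2+x)$ at $x=\ln(a/b)$ gives
$$\sqrt a\,\ln(a/b)\le2L(\sqrt a-\sqrt b).\tag{2}$$
The quantity $a\ln(a/b)-a+b$ is at most $(a-b)\ln(a/b)$ when $a>b$, and at most $(a-b)^2/b$ when $a\le b$. Hence, for distributions $a,b$ with all $b(y)\ge e^{-L}$,
$$\mathrm{KL}(a\|b)\le4L\,\mathsf H^2(a,b).\tag{3}$$

Now let both distributions have entries at least $e^{-L}$. Put $U=\ln(a/b)$ and $d=\mathsf H(a,b)$, so that $|U|\le L$. We have
$$\frac{\mathrm{mid}(a,b)}{\sqrt{ab}}=\frac12\Big[\cosh\frac U2+\frac1{1-d^2/2}\Big].$$
Integrating $\tanh x\ge x/(1+x)$ shows that $\ln\cosh x\ge x^2/(2+2|x|)$. Concavity of the logarithm then gives, in every coordinate,
$$\ln\mathrm{mid}(a,b)\ge\frac{\ln a+\ln b}2+\frac{U^2}{16L}+\frac{d^2}4.\tag{4}$$
In particular, $\ln\hat p_t\ge\mathbb E_f\ln e_t^f$. Together with (3), this proves the last sentence of the lemma.

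**Moments within a block.** Fix $f,f'$. In a good round, take $a=e_t^f$ and $b=e_t^{f'}$, and set $U_t=U(y_t)$ and $d_t=d\le2\sqrt\tau$. In all other rounds, set $U_t=d_t=0$. Let $\beta_t=\mathbb E[U_t\mid\mathcal G_t]$ and $\sigma_t^2=\mathbb E[U_t^2\mid\mathcal G_t]$.

By (2), $\|\sqrt a\,U\|_2\le2Ld_t$ in a good round. The triangle inequality gives
$$\sigma_t\le2Ld_t+L\sqrt\tau\le5L\sqrt\tau.$$
Also, $\beta_t=\sum_y(p_t(y)-a(y))U(y)+\mathrm{KL}(a\|b)$. By Cauchy–Schwarz and (3),
$$|\beta_t|\le\sqrt\tau(\sigma_t+2Ld_t)+4Ld_t^2\le\sqrt\tau(\sigma_t+10Ld_t)\le25L\tau.$$
Recall that $m\tau=16L$. Conditionally on the start of block $I_i$, we obtain
$$\mathbb E\Big(\sum_{t\in I_i}U_t\Big)^2\le\mathbb E\sum_{t\in I_i}(2\sigma_t^2+2m\beta_t^2)\le CL^3\,\mathbb E\sum_{t\in I_i}\Big(\frac{U_t^2}{16L}+\frac{d_t^2}4\Big)\tag{5}$$
for an absolute constant $C$.

We next use Freedman's (1975) inequality. A martingale with increments bounded by $B$ and total conditional variance at most $v$ exceeds $\sqrt{2vu}+2Bu/3$ in absolute value with probability at most $2e^{-u}$. For $\sum_{t\in I_i}(U_t-\beta_t)$, we may take $B=2L$ and $v=400L^3$. In addition, $\sum_{t\in I_i}|\beta_t|\le400L^2$.

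Take $u=\ln(2T^2|F|^2)$ and apply a union bound over blocks and pairs $f,f'$. This gives an event $\mathcal E$ of probability at least $1-2/T$ on which every active round is good and
$$|S_i(f)-S_i(f')|=O(L^2+L\ln|F|)\quad\text{for all }i,f,f'.$$
For small enough $\eta_0$, this bound is at most $1/\eta$.

**The potential.** Telescoping the weights within each of the $q$ residue classes of blocks gives
$$\sum_iS_i(f^*)\le\frac{q\ln|F|}\eta+\sum_i\frac1\eta\ln\mathbb E_{f\sim w_i}e^{\eta S_i(f)}.$$
Since $e^x\le1+x+x^2$ for $|x|\le1$, on $\mathcal E$ the $i$th summand is at most
$$\mathbb E_fS_i(f)+\frac\eta2\,\mathbb E_{f,f'}\Big(\sum_{t\in I_i}U_t\Big)^2.$$
Off $\mathcal E$, it is at most $\mathbb E_fS_i(f)+L|I_i|$. Combining these bounds with (4),
$$\sum_{t\text{ active}}\ln\frac{e_t^{f^*}(y_t)}{\hat p_t(y_t)}\le\frac{q\ln|F|}\eta+LT\,\mathbf 1_{\mathcal E^c}+\sum_i\mathbb E_{f,f'\sim w_i}\Big[\frac\eta2\Big(\sum_{t\in I_i}U_t\Big)^2-\sum_{t\in I_i}\Big(\frac{U_t^2}{16L}+\frac{d_t^2}4\Big)\Big].$$
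The weights $w_i$ are fixed at the start of their block. By (5), the last sum therefore has nonpositive expectation when $\eta_0\le2/C$. Taking expectations proves the lemma. ∎

## B Approximation of Bayes Rules

Put $\delta=Q^{-2K|\mathcal Y|-6}$. Call a count vector $c$ *typical* for $\mu$ if
$$\int\ell_\theta(c)\,d\mu\ge\delta\max_{\theta\in[0,1]^J}\ell_\theta(c).$$

Draw an item from $\mu$, and observe its first $s\le T$ proxies and first $j\le s$ outcomes. Let $n(c)$ be the number of data sequences with counts $c$. Every $\theta\in[0,1]^J$ defines a distribution, so $n(c)\max_\theta\ell_\theta(c)\le1$. Each atypical $c$ thus has probability less than $\delta$, and
$$\Pr(\text{the counts are atypical})\le(T+1)^{2J}\delta\le Q^{-6}.\tag{6}$$
This holds for proxy counts and for full counts.

**Lemma 2.** *There is a partition of count vectors into cells, and for each cell a finite set $F$ of rules with entries at least $e^{-L}$, such that:*

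*(a) for any $n_1,\dots,n_J\le3T$, the vectors with $a_j+b_j\le n_j$ for all $j$ meet $\tilde O\big(\prod_j\sqrt{n_j+1}\big)$ cells;*

*(b) $|F|\ge2$ and $\ln|F|=\tilde O(1)$;*

*(c) for every prior $\mu$ and every cell, some $f\in F$ satisfies $f(y\mid c)\ge e^{-Q^{-3}}\phi_\mu(y\mid c)$ for all $y$ and all typical $c$ in the cell.*

*Proof.* **Cells.** Let $\rho=1/(250L)$. Group the pairs $(a,b)$ with $b\ge1$ according to the two integers
$$k=\lfloor\rho^{-1}\ln b\rfloor,\qquad l=\Big\lfloor\rho^{-1}\sqrt{ae^{k\rho}/b}\Big\rfloor.$$
Note that $l=0$ exactly when $a=0$. Group the pairs $(a,0)$ with $a\ge1$ by $\lfloor\rho^{-1}\ln a\rfloor$, and leave $(0,0)$ in a group of its own. The pairs with $a+b\le n\le3T$ meet $O(L^3\sqrt{n+1})$ groups. Define a cell to be a product of $J$ groups. This proves (a).

**Coordinates within a group.** Fix an anchor $(a,b)$ with $b\ge1$, and let $(a',b')$ be in the same group. Put $B=e^{k\rho}$. Then $b,b'\in[B,Be^\rho)$ and $|\sqrt{a'/b'}-\sqrt{a/b}|\le\rho/\sqrt B$. Hence $|b'/b-1|\le2\rho$ and, if $a\ge1$,
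$$|a'-ab'/b|\le e^\rho\rho(2\sqrt a+\rho)\le3\rho\sqrt a.$$
If $a=0$, then $a'=0$. In both cases,
$$(a',b')=(1+2\rho u_1)(a,b)+u_2(3\rho\sqrt a,0)\quad\text{for some }u_1,u_2\in[-1,1].$$

Let $\hat\theta=a/(a+b)$. Take any $\theta$ with positive likelihood at the anchor, and let $E\ge0$ be the value of $\ln(\ell_{\hat\theta}/\ell_\theta)$ there. This log ratio is linear in the counts, so at $(a',b')$ it equals
$$E+2\rho E\,u_1-3\rho\sqrt a\,x\,u_2,\qquad x=\ln(\theta/\hat\theta).$$
The last term is absent if $a=0$.

For $a\ge1$, let $\psi(x)=e^x-1-x$, which is at least $\min\{x^2,|x|\}/3$. Then
$$E=a\psi(x)+b\,\psi\Big(\ln\frac{1-\theta}{1-\hat\theta}\Big)\ge a\psi(x),$$
so $\sqrt a\,|x|\le3(1+E)$. The coefficients of $u_1$ and $u_2$ thus have total absolute value at most $11\rho(1+E)$. The groups of pairs $(a,0)$ are handled symmetrically, and $(0,0)$ contributes nothing.

**Coordinates within a cell.** Let $\hat\theta$ maximize the likelihood at the cell's anchor. A parameter with zero likelihood at the anchor has zero likelihood throughout the cell and can be discarded. Summing over the $J$ pairs, we obtain coordinates $u(c)\in[-1,1]^{2J}$, independent of $\theta$, such that
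$$\frac{\ell_\theta(c)}{\ell_{\hat\theta}(c)}=e^{-E_\theta+\langle\xi_\theta,u(c)\rangle},\qquad E_\theta\ge0,\qquad\|\xi_\theta\|_1\le11\rho(J+E_\theta).\tag{7}$$

**Truncating the prior.** Fix $\mu$, and suppose that the cell contains a typical vector. Since $J\le L$, the ratio (7) is at most $e^{1-L}$ whenever $E_\theta>L$. At a typical $c$, the integral of this ratio against $\mu$ is at least $\delta$. The posterior mass of $\{E_\theta>L\}$ is therefore at most $e^{1-L}/\delta\le eQ^{-6}$.

Let $\nu$ be the probability measure proportional to $e^{-E_\theta}\mathbf 1\{E_\theta\le L\}\,d\mu$. At every typical $c$, the value $\phi_\mu(y\mid c)$ is within $eQ^{-6}$ of $G_y(u(c))$, where
$$G_y(u)=\frac{\int p(y)e^{\langle\xi_\theta,u\rangle}d\nu}{\int e^{\langle\xi_\theta,u\rangle}d\nu}.$$

**Polynomials.** Give power series in $u$ the submultiplicative norm $\|G\|=\sum_\alpha2^{|\alpha|}|G_\alpha|$. For $\nu$-almost every $\theta$, we have $\|\xi_\theta\|_1\le22/250$, and so $\|e^{\langle\xi_\theta,u\rangle}-1\|\le1/5$. The numerator of $G_y$ has norm at most $6/5$. By the geometric series, the reciprocal of the denominator has norm at most $5/4$. Thus $\|G_y\|\le3/2$.

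Truncating $G_y$ at total degree $L$ changes it by at most $\frac32 2^{-L}\le\frac32Q^{-6}$ on $[-1,1]^{2J}$. Rounding the remaining coefficients to multiples of $Q^{-6}(L+1)^{-2J}$ in $[-2,2]$ changes it by at most another $Q^{-6}$. The resulting polynomial $\tilde G_y$ is within $Q^{-4}$ of $\phi_\mu(y\mid c)$ at all typical $c$.

Let $F$ consist of the rules
$$f(y\mid c)\propto\min\{1,\max\{0,\tilde G_y(u(c))\}\}+Q^{-4},$$
where each $\tilde G_y$ ranges over all polynomials with this degree bound and coefficient grid. The entries are at least $Q^{-5}\ge e^{-L}$, and $\ln|F|=O(L^{2J+1})$. For the polynomials constructed above, each unnormalized entry is at least $\phi_\mu(y\mid c)$, and their sum is at most $1+2|\mathcal Y|Q^{-4}\le1+Q^{-3}$. This proves (b) and (c). ∎

## C Proofs of Theorems 1 and 3(a)

In this appendix, either the catalogue is fixed and $\mu=\mu_P$, or the items are i.i.d. from $\mu$.

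**Lemma 3.** *Suppose that Local($m$) is used in at most $n$ rounds, with counts lying in a fixed collection of $M\ge1$ cells. Summing over those rounds,*
$$\mathbb E\sum_t\big[\mathrm{KL}(p_t\|\hat p_t)-\mathrm{KL}(p_t\|\phi_\mu(\cdot\mid c_t))\big]\le\tilde O\Big(\min\Big\{1+\frac nm,\ \Big(1+\frac Dm\Big)M\Big\}\Big).$$

*Proof.* If $m=1$, then $B_t$ is the whole simplex. If $m\ge2$, the method of types (Cover and Thomas, 2006, Theorem 11.2.1) gives, for the first $m-1$ outcomes of any item,
$$\Pr\big(\mathrm{KL}(\bar p\|p_x)>L/(m-1)\big)\le m^{|\mathcal Y|}e^{-L}.$$
Since $\mathsf H^2\le\mathrm{KL}$, a union bound over items shows that $p_t\in B_t$ in all the module's rounds, except with probability at most $Q^{-3}$. When $p_t\in B_t$,
$$\mathsf H(p_t,e_t^f)\le2\sqrt{2L/m}+\sqrt{2Q^{-3}}\le4\sqrt{L/m},$$
so the round is good. Lemma 1 therefore applies in each cell, and its last sentence gives the bound $\tilde O(1+n/m)$.

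For the other bound, sum (6) over items and sample sizes. This is valid for a fixed catalogue because a uniformly chosen item has law $\mu_P$. All counts that occur are then typical, except with probability at most $N(T+1)^2Q^{-6}\le Q^{-3}$.

In each cell, choose $f^*$ by Lemma 2(c). If $p^\circ$ minimizes $\mathrm{KL}(\cdot\|f)$ over a closed convex set containing $p$, then $\mathrm{KL}(p\|p^\circ)\le\mathrm{KL}(p\|f)$ (Csiszár, 1975). Outside the two exceptional events, this gives
$$\mathrm{KL}(p_t\|e_t^{f^*})\le\mathrm{KL}(p_t\|\phi_\mu(\cdot\mid c_t))+3Q^{-3}.$$
The left side is always at most $L$, so the total expected approximation error is at most $T(3+2L)Q^{-3}$. Adding the bound of Lemma 1 over the $M$ cells completes the proof. ∎

For any prior $\nu$, let $v_s(\nu)$ be the least expected KL error in predicting an item's outcome distribution from $s$ of its proxies. The minimum is attained by $\phi_\nu$. As a minimum of linear functions of $\nu$, the function $v_s$ is concave. Moreover,
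$$V_D(P)=\sum_{s=0}^Dv_s(\mu_P).$$

*Proof of Theorem 1.* Step 1 of Algorithm 1 is used in at most $N(D+1)$ rounds and in $\tilde O((D+1)^{(K-1)/2})$ cells. By Lemma 3, it loses $\tilde O(W)$ relative to $\phi_{\mu_P}$.

Let $c_{x,s}$ be the counts of the first $s$ proxies of item $x$. Each pair $(x,s)$ occurs at most once, and KL is nonnegative. Under any schedule, the regret of $\phi_{\mu_P}$ in these rounds is therefore at most
$$\sum_x\sum_{s=0}^D\mathbb E\,\mathrm{KL}\big(p_x\|\phi_{\mu_P}(\cdot\mid c_{x,s})\big)=NV_D(P).$$

In Step 2, the Laplace estimator based on $j$ outcomes has expected KL error at most $(|\mathcal Y|-1)/(j+1)$. This follows from $\mathrm{KL}\le\chi^2$ and $\mathbb E[(1+\mathrm{Bin}(j,p))^{-1}]\le1/((j+1)p)$. Each pair $(x,j)$ with $1\le j<T$ occurs at most once, so Step 2 contributes at most $(|\mathcal Y|-1)N\ln T$. ∎

*Proof of Theorem 3(a).* At scale $m$, the current item has at most $2m-2$ revealed outcomes, and hence at most $D+2m-2$ earlier appearances. This scale is thus used in at most $\min\{T,2N(D+m)\}$ rounds. By Lemma 2(a), its counts lie in
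$$\tilde O\big((D+m)^{(K-1)/2}m^{K(|\mathcal Y|-1)/2}\big)$$
cells. Lemma 3 bounds its excess regret by $\tilde O(\Gamma)$, since $\Gamma\ge1$. There are at most $1+\log_2T$ scales. ∎

## D Proofs of Theorems 2 and 3(b)

The *burst schedule* shows each item in turn for $D+1$ consecutive rounds and is arbitrary afterwards. No outcome of an item is available for a prediction during its burst.

*Proof of Theorem 2(a).* Since $V_D\le(D+1)\ln|\mathcal Y|$, we may assume that $W=(D+1)^{(K+1)/2}$.

Relabel the catalogue uniformly at random and use the burst schedule. After each burst, tell the forecaster the true identity of that item. When $n$ identities remain, they form a uniformly random $n$-subset $S_n$, and the current identity is uniform on $S_n$. Write $\mu_{S_n}$ for the empirical distribution of the corresponding $P_x$. Then
$$R_T^*(P)\ge\sum_{n=1}^N\sum_{s=0}^D\mathbb E\,v_s(\mu_{S_n}).\tag{8}$$
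We must show that knowing which identities remain is of little help.

Draw items $X_1,X_2,\dots$ uniformly with replacement, and realize $S_n$ as the first $n$ distinct values. Let $\hat\mu$ be the empirical distribution of $P_{X_1},\dots,P_{X_n}$. By symmetry, $\mathbb E[\hat\mu\mid S_n]=\mu_{S_n}$. Concavity gives $\mathbb E\,v_s(\mu_{S_n})\ge\mathbb E\,v_s(\hat\mu)$.

Let $\mathcal F$ be the class of rules obtained by choosing one member of $F$ in every cell met by the counts of at most $D$ proxies. Then $\ln|\mathcal F|=\tilde O((D+1)^{(K-1)/2})$. By Lemma 2(c) and (6), some $\hat f\in\mathcal F$, depending only on $\hat\mu$, has expected KL error at most $v_s(\hat\mu)+(L+1)Q^{-3}$ under $\hat\mu$.

For each $i\le n$, independently draw the counts $C_i$ of $s$ proxies of $X_i$ and a fresh outcome $Y_i\sim p_{X_i}$. The pairs $(C_i,Y_i)$ are i.i.d., and $\phi_{\mu_P}$ is the conditional distribution of $Y_i$ given $C_i$. Therefore
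$$\begin{aligned}n\big[v_s(\mu_P)-\mathbb E\,v_s(\hat\mu)-(L+1)Q^{-3}\big]&\le\mathbb E\ln\prod_{i=1}^n\frac{\hat f(Y_i\mid C_i)}{\phi_{\mu_P}(Y_i\mid C_i)}\\&\le\ln\sum_{f\in\mathcal F}\mathbb E\prod_{i=1}^n\frac{f(Y_i\mid C_i)}{\phi_{\mu_P}(Y_i\mid C_i)}\le\ln|\mathcal F|.\end{aligned}$$
Substituting into (8) gives
$$R_T^*(P)\ge NV_D(P)-(D+1)(1+\ln N)\ln|\mathcal F|-O(1).\qquad∎$$

The two remaining proofs use a grid. For $n\ge1$, let $\gamma_n=8K\sqrt{L/n}$. Let $\mathcal P_k(n)$ be the set of distributions on $k$ symbols whose first $k-1$ entries lie in
$$\big(\tfrac1k+\gamma_n\mathbb Z\big)\cap\big[\tfrac1k,\ \tfrac1k+\tfrac1{2k^2}\big].$$
Let $\mathcal P_k(0)$ contain only the uniform distribution. All entries of these distributions are at least $1/(2k)$, and $|\mathcal P_k(n)|=\tilde\Omega((n+1)^{(k-1)/2})$.

By Hoeffding's inequality, an empirical frequency from $n$ samples errs by more than $\sqrt{L/n}$ with probability at most $2e^{-2L}$. So $n$ samples identify a member of $\mathcal P_k(n)$ with error probability at most $2ke^{-2L}$.

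*Proof of Theorem 2(b).* Let $s_0=\lfloor D/2\rfloor$, and call the $M$ members of $\mathcal P_K(s_0)$ *types*. Give each type $h$ an independent uniform label $\omega_h\in\{1,2\}\subseteq\mathcal Y$. An item of type $h$ has proxy distribution $h$ and constant outcome $\omega_h$. Draw the items' types independently and uniformly. Given $\omega$, the items are i.i.d. from a prior $\mu_\omega$.

Consider the forecaster that knows $\omega$ and applies $\phi_{\mu_\omega}$ to the item's proxies, ignoring all but the first $s_0$. As in the proof of Theorem 1, its regret is bounded by a sum over items and appearance numbers that depends on neither the schedule nor the labeling. Hence
$$\mathbb E[R_T^*(P)\mid\omega]\le N\sum_{s<s_0}v_s(\mu_\omega)+NT\,v_{s_0}(\mu_\omega).$$
By Fano's inequality, $v_{s_0}(\mu_\omega)$ is at most the binary entropy of $2Ke^{-2L}$. The last term is thus at most $2NT\sqrt{2K}\,e^{-L}\le0.1$.

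Now run $A$ on the burst schedule. A round with $s<s_0$ earlier appearances costs at least $v_s(\mu_\omega)$, even if $A$ is told $\omega$. If the item's type has not occurred before, its label is independent of everything observed. Each of the remaining $D+1-s_0\ge(D+1)/2$ rounds of its burst then costs at least $\ln2$ on average.

The expected number of distinct types is at least $M(1-e^{-N/M})\ge\frac12\min\{N,M\}$. It follows that
$$\mathbb E[R_T(A)-R_T^*(P)]\ge\frac{\ln2}4(D+1)\min\{N,M\}-0.1=\tilde\Omega(W).$$
Some catalogue attains at least this average. ∎

*Proof of Theorem 3(b).* First suppose that all items share a constant proxy and a constant but unknown outcome. The Bayes forecaster for this point-mass prior has zero regret. For one of two choices of the outcome, $A$ loses at least $(D+1)\ln2$. This proves the claim whenever $\Gamma=\tilde O(D+1)$.

Let $m$ attain the maximum defining $\Gamma$, and put $s=\lfloor(D+m)/2\rfloor$. A *type* is now a tuple
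$$(h,g_1,\dots,g_K)\in\mathcal P_K(s)\times\mathcal P_{|\mathcal Y|}(m)^K.$$
The number of types is $M=\tilde\Omega\big((D+m)^{(K-1)/2}m^{K(|\mathcal Y|-1)/2}\big)$. Set
$$n=\Big\lfloor\tfrac12\min\Big\{N,\ \frac T{D+m},\ M\Big\}\Big\rfloor.$$
If $n=0$, then $\Gamma=\tilde O(D+1)$ and we are done. Otherwise, it suffices to force excess regret of order $n(D+m)/m$.

**Construction.** Let $\kappa=1/(16|\mathcal Y|\sqrt m)$, and give each type an independent uniform sign. An item of that type draws $z\sim h$. It then draws $y$ from $g_z$, modified by moving mass $\pm\kappa$ from outcome 2 to outcome 1 according to the sign. All outcome probabilities remain at least $1/(4|\mathcal Y|)$. Given the signs, let $\mu$ be uniform over the types.

Show each of items $1,\dots,n$ for $m$ rounds. Next show item $n+1$ for $D$ rounds. Finally, show each of items $1,\dots,n$ for $D+m$ consecutive rounds. This takes at most $2n(D+m)\le T$ rounds.

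Call the last $D+m-s$ rounds of each final run *test rounds*. There are at least $n(D+m)/2$ of them. In each, the current item has at least $s$ proxies and between $m$ and $2m$ revealed outcomes.

**The Bayes forecaster.** The first $s$ proxies identify $h$. Two distinct types with the same $h$ have joint distributions that differ in some entry by at least
$$\frac{\gamma_m-2\kappa}{2K}>2\sqrt{L/m}.$$
The first $m$ complete pairs therefore identify the type, with total error probability at most $4K|\mathcal Y|e^{-2L}$. In a test round, $\mathrm{Bayes}_\mu$ does at least as well as predicting from this estimated type. Its expected KL error is thus at most
$$4K|\mathcal Y|e^{-2L}\ln(4|\mathcal Y|)\le\kappa^2/4.$$

**Any other forecaster.** With probability at least $1-n/M\ge\frac12$, none of the other $n$ items shown shares the current item's type. On this event, condition on all types and all other signs. The remaining sign then affects at most $2m$ revealed outcomes.

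By $\mathrm{KL}\le\chi^2$, the two possible laws of the observations have divergence at most $2m\cdot32|\mathcal Y|\kappa^2\le\frac12$. Their total variation distance is therefore at most $\frac12$. The two values $p_\pm$ of $p_t(1)$ differ by $2\kappa$, so $(p_+-r)^2+(p_--r)^2\ge2\kappa^2$ for every real $r$. By Pinsker's inequality, the KL error of $A$, averaged over the sign, is at least $\kappa^2$ on this event. Its unconditional expected error is at least $\kappa^2/2$.

Each test round thus contributes excess regret at least $\kappa^2/4$, on average over the signs. All other rounds contribute nonnegative excess, because $\mathrm{Bayes}_\mu$ is optimal in every round. For some choice of signs, the total excess is at least
$$\frac{n(D+m)\kappa^2}8=\tilde\Omega(\Gamma).\qquad∎$$
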